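# Achieving Exact Control of Many Risks at Rate 1/T in Online Learning Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

Rolling risk control (Feldman et al., 2022) drives the average of one bounded loss to a chosen level at rate $1/T$ on every data stream, by falling back on the full or the empty set when needed. We extend this guarantee to any number of risks. Suppose there are $n$ fallback rules, and every weighted combination of the losses is kept at or below its target by one of them. Our method then keeps every risk within $O(n/T)$ of its level. The constant does not depend on the number of risks or on the geometry of the losses, no margin is required, and the method is not told which rule suits which combination. The general guarantee available without a margin was of order $T^{-1/2}$. If the condition is violated, the cumulative error grows by at most $n$ times the total violation. We show that the condition is necessary for deterministic methods that choose among finitely many sets. We also show that the linear dependence on $n$ is unavoidable, even for two risks and randomized methods.

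## 1 Introduction

A predictive system that runs for a long time is rarely judged by a single number. A depth estimator in a vehicle should cover most pixels of the scene, and it should seldom fail on the region straight ahead. A forecaster should have the advertised coverage, and its errors should not come in long streaks. Meeting such requirements as inequalities is often easy, because a large enough prediction set satisfies all of them. Meeting them exactly is harder, because a correction for one risk disturbs the others.

Formally, we observe an arbitrary stream $\{(X_t,Y_t)\}_{t\in\mathbb N}\subseteq\mathcal X\times\mathcal Y$. At step $t$ we see $X_t$, output a set $\hat C_t\subseteq\mathcal Y$, and incur a vector of losses $l_t=L(X_t,Y_t,\hat C_t)\in\mathbb R^k$. The user specifies levels $r\in\mathbb R^k$ and a set $E\subseteq\{1,\dots,k\}$ of risks to be controlled exactly. The goal is

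$$
\lim_{T\to\infty}\frac1T\sum_{t=1}^T l_t^i=r^i\quad(i\in E),\qquad \limsup_{T\to\infty}\frac1T\sum_{t=1}^T l_t^i\le r^i\quad(i\notin E).\tag{1}
$$

The `Rolling RC` method of Feldman et al. (2022) builds $\hat C_t$ from a calibration parameter, updated by $\theta_{t+1}=\theta_t+\gamma(l_t-r)$. Their Theorem 1 gives (1) at rate $1/T$ for one bounded loss. It assumes that the method outputs $\mathcal Y$ when $\theta_t$ is too large and $\emptyset$ when it is too small, and that these sets always have loss below and above $r$, respectively. For several risks, their Theorem 2 gives only the inequalities. Their Theorem 3 gives equalities, but its requirements conflict whenever one coordinate of $\theta_t$ is too large and another is too small. The authors assume that this does not happen.

In this work we introduce `Ledger RC`, which keeps the same update and changes what happens when $\theta_t$ leaves its permitted range. We replace the full and empty sets by $n$ arbitrary rules, which we call *safeguards*. Theorem 1 gives the $1/T$ rate for any number of risks, with a constant that depends on the safeguards only through their number. It also allows unbounded losses, safeguards whose roles are unknown, and safeguards that sometimes fail. Theorem 2 shows that a condition of this kind is necessary, and Section 4 gives matching lower bounds.

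### 1.1 Exact Control for Online Depth Estimation

Feldman et al. (2022) control two risks of a depth estimator. The first is the fraction of miscovered pixels, with target $0.2$. The second is the frequency with which at most 60% of the image center is covered, with target $0.1$. Their guarantee for this experiment is one-sided, and they report a coverage of about 85.6% in place of 80%.

Consider three safeguards: cover every pixel, cover none, and cover only the center. Their loss vectors are $(0,0)$, $(1,1)$ and $(1-\beta,0)$, where $\beta$ is the share of evaluated pixels that lie in the center. This share may vary between frames. For every $\beta\le 8/9$, the three vectors have $(0.2,0.1)$ in their convex hull. Theorem 1 then keeps both risks within $(M/\gamma+2.7)/T$ of their targets, where $[-M,M]$ is the permitted range of each coordinate of $\theta_t$.

## 2 Background

The update above originates in adaptive conformal inference (Gibbs and Candès, 2021). Its scalar successors include conformal PID control (Angelopoulos et al., 2023) and conformal decision theory (Lekeufack et al., 2024). Several simultaneous coverage requirements have been studied for groups (Bastani et al., 2022; Ramalingam et al., 2025) and for quantile levels (Ding et al., 2025). Yeh et al. (2026) control one monotone risk from above when some decision violates it at most $v(T)$ times, with $v$ known. They obtain a gap of order $\sqrt{(v(T)+1)/T}$, together with a regret bound that has no counterpart here.

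For general vector losses, (1) is an approachability problem (Blackwell, 1956). It is also a gradient equilibrium problem (Angelopoulos et al., 2025), and Lee et al. (2026) show that the two frameworks are equivalent. Zhang et al. (2026, Theorem 3.2) prove that a Blackwell halfspace condition is necessary and sufficient, and obtain the rate $T^{-1/2}$ under it. They also treat unknown safe actions under a margin condition. Our hypothesis is Blackwell's condition, witnessed by finitely many rules.

The closest earlier results on the faster rate are the following.

- The rate $1/T$ is known when the halfspace condition holds with a margin (see Mannor and Perchet, 2013; Angelopoulos et al., 2025). The constant degrades as the margin shrinks. Mannor and Perchet also obtain fast rates in finite games for polytopes that can be approached without randomization.
- For a fixed loss with finitely many values, the perceptron cycling theorem (Block and Levin, 1970) implies that Blackwell's rule has rate $1/T$, as in the analysis of herding (Gelfand et al., 2010). The constant depends on the geometry of those values.
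- Bárány (1979) solves the game in which a player chooses signs for vectors drawn from a known finite set.

The qualitative $1/T$ rate for a fixed finite game is therefore not new. Our contribution is a bound for arbitrary real-valued losses that involves no margin or condition number, needs no knowledge of the game, and is robust to violations. Proposition 2 shows that Blackwell's rule admits no such bound.

Our algorithm moves fractional weights along a linear dependence until one of them vanishes. We borrow this device from discrepancy theory (Beck and Fiala, 1981; Bárány and Grinberg, 1981). The adversary in Theorem 3 is a finite-horizon relative of those in Spencer (1977) and Bárány (1979).

## 3 Proposed Method

### 3.1 General formulation

We call $z_t=l_t-r$ the *residual* at step $t$, and write $S_T=\sum_{t\le T}z_t$. We measure deviations by

$$
d(v)=\max\Big\{0,\ \max_{i\in E}|v^i|,\ \max_{i\notin E}v^i\Big\}=\max_{u\in\mathcal U}\langle u,v\rangle,\tag{2}
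$$

where $\mathcal U=\{u\in\mathbb R^k:\|u\|_1\le1,\ u^i\ge0\text{ for }i\notin E\}$. The function $d$ is subadditive and positively homogeneous. Requirement (1) says that $d(S_T)/T\to0$.

Let $\pi_1,\dots,\pi_n$ be the safeguards. Each is a rule that produces a set from $X_t$ and, if desired, from the past. Let $z_t^j$ be the residual that $\pi_j$ would incur at step $t$. Given a tolerance $\varepsilon\ge0$ and numbers $e_1,\dots,e_T\ge0$, consider the condition

$$
\text{for every }u\in\mathcal U\text{ there is a }j\text{ such that }\ \langle u,z_t^j\rangle\le\varepsilon+e_t\ \text{ for all }t\le T.\tag{3}
$$

The algorithm receives $\varepsilon$, whose default value is $0$. It does not receive the violations $e_t$.

When (3) always holds with $\varepsilon=e_t=0$, we say that the safeguards *bracket* $r$. If all risks are exact, this has a simple meaning by the separation theorem: whichever possible loss vector we select from each safeguard, $r$ lies in the convex hull of the $n$ selected vectors.

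As in `Rolling RC`, let $f(X_t,\theta_t,\mathcal M_t)$ be any set constructing function, where $\mathcal M_t$ is an online model. We use $f$ whenever $d(\theta_t)\le M$, and call such steps *regular*. At the other steps we consult a *ledger*, which has one slot for each safeguard. Slot $j$ stores the latest residual $v_j$ of $\pi_j$ and a weight $c_j\in[0,1]$. The weight is the fraction of that residual that has not yet been cancelled against the others. A safeguard may be used only when its weight is zero.

> **Algorithm 1: `Ledger RC`**
>
> **Input:** levels $r$, step size $\gamma>0$, range $M\ge0$, tolerance $\varepsilon\ge0$, a function $f$, safeguards $\pi_1,\dots,\pi_n$, and an online model.
>
> **Process:** Set $\theta_1=0$, and $c_j=0$, $v_j=0$ for all $j$. For $t=1,2,\dots$:
>
> 1. If $d(\theta_t)\le M$, set all weights to $0$ and output $\hat C_t=f(X_t,\theta_t,\mathcal M_t)$. Otherwise, choose any $j$ with $c_j=0$ and output $\hat C_t=\pi_j(X_t)$.
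> 2. Observe $l_t$ and set $\theta_{t+1}=\theta_t+\gamma(l_t-r)$.
> 3. If $\pi_j$ was used, set $v_j=l_t-r$ and $c_j=1$.
> 4. If all $n$ weights are positive, compute the vector $a$ described below. Replace $c$ by $c-sa$, where $s$ is the largest number that keeps all weights nonnegative.
> 5. Update the model.
>
> **Output:** the sets $\hat C_t$.

It remains to define $a$. Let $\Delta_n$ be the probability simplex. For $b\in\mathbb R_+^n$, write

$$
v(b)=\sum_j b_jv_j,\qquad D(b)=d(v(b))-\varepsilon\sum_jb_j .
$$

Let $F=S_t-v(c)$ be the part of the cumulative residual that is not in the ledger. There are two cases.

- **Case A.** Some $\lambda\in\Delta_n$ and $\kappa\in[0,1/n]$ satisfy $d(v(\lambda)+\kappa F)\le\varepsilon$. Choose such a pair with the largest $\kappa$, and set $a=\lambda$.
- **Case B.** There is no such pair. For each $j$, let $b^{(j)}$ maximize the coordinate $b_j$ over $P=\{b\in\mathbb R^n_+:D(b)\le1\}$. Set $a=\sum_jb^{(j)}$.

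In Case A the stored residuals cancel, and any room to spare is used to pull $F$ toward zero. In Case B some safeguard has failed, but we do not know which, so we spend equally on removing each suspect. Computing $a$ takes at most $n+1$ linear programs.

We now state the main result. All proofs are in Appendix A.

**Theorem 1.** *Fix any stream, any losses, any $f$ and any $T$. Let $B_T=\max_{t\le T}d(z_t)$, and let $e_1,\dots,e_T\ge 0$ be any numbers for which (3) holds. Then Algorithm 1 satisfies*

$$
d(S_T)\ \le\ \frac M\gamma+nB_T+\varepsilon T+n\sum_{t=1}^Te_t.\tag{4}
$$

*In particular, suppose that the safeguards bracket $r$, that $\varepsilon=0$, and that $\|l_t-r\|_\infty\le B$. Then for all $T$ and all $i\in E$,*

$$
\Big|\frac1T\sum_{t=1}^Tl_t^i-r^i\Big|\le\frac{M/\gamma+nB}{T}.
$$

*For $i\notin E$, the same bound holds without the absolute value.*

Inequality (4) applies to every stream, since (3) holds for large enough $e_t$. With $\varepsilon=0$, it gives (1) as soon as $B_T=o(T)$ and $\sum_{t\le T}e_t=o(T)$. In the bracketing case, subtracting two partial sums shows that every exact risk has cumulative deviation at most $2(M/\gamma+nB)$ on every window of time.

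Safeguards are usually less informative than $f$, so we want the method to return to regular steps. A margin is not needed for Theorem 1, but when one exists it guarantees a quick return. The algorithm does not need to know its size.

**Proposition 1.** *Let $\varepsilon=0$, $\|z_t\|_\infty\le B$ and $M/\gamma\ge2nB$. Suppose that, for some $\rho\in(0,B]$, every $u\in\mathcal U$ has a $j$ with $\langle u,z_t^j\rangle\le-\rho\|u\|_1$ for all $t$. Then every run of consecutive safeguard steps has length less than $n+nB/\rho$.*

### 3.2 `Ledger RC` in the Settings of `Rolling RC`

Take $k=1$ and $E=\{1\}$. Under the assumptions of Theorem 1 of Feldman et al. (2022), the sets $\mathcal Y$ and $\emptyset$ bracket $r$, so (4) gives $|S_T|\le M/\gamma+2B$. Their argument gives $M/\gamma+B$ in our notation. We pay one extra $B$ because the algorithm is not told which safeguard lowers the loss.

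Even for one risk, the hypothesis is now weaker. It suffices that among $n$ candidate rules, one exceeds $r$ by a total of $o(T)$ and one falls short of $r$ by a total of $o(T)$. Neither has to be identified, and neither has to be a trivial set.

Next, take $E=\emptyset$ and the single safeguard $\mathcal Y$. Algorithm 1 is then `Rolling RC` for multiple risks, and (4) is their Theorem 2. With $n>1$, no single set needs to be safe for all the risks.

### 3.3 When Can Multiple Risks Be Controlled?

We now ask whether condition (3) demands too much. Suppose that all methods must choose their sets from a collection $\mathcal C\subseteq2^{\mathcal Y}$.

**Theorem 2.** *Let $\|L-r\|_\infty\le B$, and suppose that some deterministic method satisfies (1) on every stream.*

*(a) For every $\varepsilon>0$, finitely many safeguards satisfy (3) with $e_t=0$ on every stream.*

*(b) If $\mathcal C$ is finite and $L$ does not depend on $x$, then the $|\mathcal C|$ constant rules bracket $r$. Hence Algorithm 1 achieves $d(S_T)\le M/\gamma+|\mathcal C|B$.*

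*(c) If $L$ takes $N$ distinct values, then a variant of Algorithm 1 achieves $d(S_T)\le M/\gamma+(N+1)B$.*

In the settings of (b) and (c), deterministic risk control is therefore either impossible or possible at rate $1/T$, with a constant obtained by counting. Part (b) puts no restriction on the label space or on the number of loss values.

### 3.4 Controlling Coverage and the Miscoverage Counter

The miscoverage counter of Feldman et al. (2022) is the length of the current streak of miscoverage events. An ideal predictor with miscoverage $1/10$ has an average counter of $1/9$. That paper targets these two values separately. We can attain both at once.

The proof of Theorem 1 uses only the sequence of residuals. We may therefore treat a block of time points as one step, whose residual is their sum. For $j=0,1,2$, let a safeguard output $\mathcal Y$ once and then $\emptyset$ a total of $j$ times. The three residuals are

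$$
\big(-\tfrac1{10},-\tfrac19\big),\qquad\big(\tfrac8{10},\tfrac79\big),\qquad\big(\tfrac{17}{10},\tfrac{24}9\big).
$$

They sum to zero with weights $73$, $7$ and $1$, so these safeguards bracket the target.

Each miscovered regular step raises $\theta^1$ by $0.9\gamma$, and each block begins by covering. The counter therefore never exceeds $3+2M/(0.9\gamma)$, and $B_T$ is bounded. Since blocks have length at most three, both risks converge to their targets at rate $1/T$.

## 4 Lower Bounds

### 4.1 Known Safeguards: A Risk and Its Weighted Version

The examples above illustrate bracketing, but they typically leave a margin. We now study a family that has none. Let $\mathcal Y=\{0,1\}$, let $\mathcal X=A$ be a nonempty subset of $[0,1]$, and define

$$
g(y,C)=\tfrac23\mathbb 1\{C\ne\mathcal Y\}+\tfrac y3-\tfrac12,\qquad L(x,y,C)=g(y,C)\,(1,x).\tag{5}
$$

Both risks are to be controlled exactly at level $0$. The first loss, $g$, is negative on $\mathcal Y$ and positive on $\emptyset$, so `Rolling RC` controls it alone. The second is the same loss weighted by the feature. Here $B=1/2$.

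Let $N_A(\delta)$ be the largest number of points of $A$ at mutual distance at least $\delta$, and set

$$
\Gamma_T(A)=\sup_{\delta>0}\min\{N_A(\delta),\ \delta T\}.
$$

**Theorem 3.** *Consider problem (5), for any $A$ and $T$. Every method, possibly randomized, satisfies*

$$
\sup_{\text{streams}}\ \max_{t\le T}\ \mathbb E\|S_t\|_\infty\ \ge\ \Gamma_T(A)/36,
$$

*where the streams are fixed in advance. Algorithm 1, with $M=0$ and suitable safeguards and tolerance, satisfies $\max_{t\le T}\|S_t\|_\infty\le2\Gamma_T(A)$ on every stream. If $A$ is finite, then $2|A|$ safeguards bracket the target.*

Thus the terms $nB+\varepsilon T$ of (4) give the optimal order for every $A$ and every horizon. Three cases are instructive.

- For $A=\{1/N,2/N,\dots,1\}$, there are $n=2N$ bracketing safeguards, and the lower bound is $nB/36$ once $T\ge N^2$. The linear dependence on $n$ cannot be improved, even with two risks, a known loss and randomization.
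- For $A=[0,1]$, we have $\Gamma_T\ge\sqrt T$. Blackwell's condition alone does not give the $1/T$ rate, and $\varepsilon>0$ is needed in Theorem 2(a).
- For $A=\{j^{-b}:j\in\mathbb N\}$ with $b>0$, $\Gamma_T$ has order $T^{1/(2+b)}$. Every polynomial rate between $1/T$ and $T^{-1/2}$ is optimal for some problem.

In this particular family, binning the feature would also give the upper bound. The purpose of the family is to show that Theorem 1 is tight.

### 4.2 Comparing `Ledger RC` to Blackwell's Rule

Blackwell's rule outputs a set for which $\langle S_{t-1},z_t\rangle\le0$ whatever the label. Its deviation cannot be bounded in terms of $n$ and $B$.

**Proposition 2.** *Let $T\ge4$ and $A=\{0,1/(2\sqrt T)\}$ in (5). On some stream, Blackwell's rule with any deterministic tie-breaking has $\|S_T\|_\infty\ge\sqrt T/16$. Algorithm 1, with four safeguards and $M=\varepsilon=0$, has $\|S_t\|_\infty\le2$ for all $t$ on every stream.*

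### 4.3 Unknown Safeguards

When the roles of the safeguards must be learned from the incurred losses, the constants are exact.

**Proposition 3.** *Let $k=1$, $E=\{1\}$ and $n\ge2$, and let $V\ge0$ be an integer. Consider any deterministic method that always uses one of $n$ safeguards and learns about them only through the losses it incurs. There are a horizon $T$ and residuals $|z_t^j|\le B$ that satisfy (3) with $\varepsilon=0$ and $\sum_te_t\le VB$, for which*

$$
|S_T|=(n-1)B+nVB.
$$

*Under the same conditions, Algorithm 1 with its regular steps disabled never exceeds this value.*

## 5 Conclusion

We extended the $1/T$ guarantee of `Rolling RC` from one risk with two known safeguards to any number of risks with $n$ safeguards, whose roles may be unknown and which may fail. The cost is linear in $n$, and this is optimal.

One limitation is that the number of safeguards needed can be exponential in the number of risks. The $T^{-1/2}$ bounds are then better at short horizons. Also, the factor $n$ on the violations is proved optimal only for the methods covered by Proposition 3. Finally, like the theorem it extends, our result concerns validity and says nothing about the size of the sets, and we have not evaluated the method on data. Combining the ledger with a guarantee on set size is a natural next step.

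## Appendix A: Theoretical Results

The only outside result used in the proofs is the minimax theorem for bi-affine functions on compact convex sets. Together with (2), it gives, for any vectors $w_j\in\mathbb R^k$ and numbers $\alpha_j$,

$$
\min_{\lambda\in\Delta_n}\Big[d\Big(\sum_j\lambda_jw_j\Big)-\sum_j\lambda_j\alpha_j\Big]=\max_{u\in\mathcal U}\ \min_j\big[\langle u,w_j\rangle-\alpha_j\big].\tag{6}
$$

### A.1 Proof of Theorem 1

We first bound the effect of one execution of line 4. Let $t_j$ be the step at which slot $j$ was last filled, so that $v_j=z^j_{t_j}$. Line 4 replaces $F$ by $F'=F+s\,v(a)$.

**Lemma 1.** *Whenever line 4 is executed at a step $t\le T$, the vector $a$ is well defined, nonnegative and nonzero. Afterwards all weights lie in $[0,1]$, at least one of them is zero, and*

$$
d(F')\le d(F)+s\sum_ja_j\,(\varepsilon+n\,e_{t_j}).\tag{7}
$$

*Proof.* In Case A the feasible set is compact, so a maximizing pair exists. Since $a\in\Delta_n$ and $sa\le c$, we have $s\le\sum_jc_j\le n$, and hence $s\kappa\le1$. Write $F'=(1-s\kappa)F+s\,(v(a)+\kappa F)$. Subadditivity and homogeneity give

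$$
d(F')\le(1-s\kappa)\,d(F)+s\varepsilon,\tag{8}
$$

which implies (7).

In Case B, no pair with $\kappa=0$ is feasible, so $D>0$ on $\Delta_n$. The function $D$ is continuous and positively homogeneous. Hence $P$ is compact and contains all sufficiently small nonnegative vectors. The maximizers $b^{(j)}$ therefore exist, and $a\neq0$. The vector $a$ has two properties:

- $D(a)\le n$, because $D$ is subadditive.
- $a\ge b$ coordinatewise for every $b\in P$, because $a_j\ge b^{(j)}_j\ge b_j$.

Apply (6) with $w_j=v_j$ and $\alpha_j=\varepsilon+e_{t_j}$. By (3), the right-hand side is at most $0$. So some $\lambda\in\Delta_n$ satisfies

$$
0<D(\lambda)\le\sum_j\lambda_je_{t_j}.
$$

The vector $b=\lambda/D(\lambda)$ lies in $P$, and therefore

$$
\sum_ja_je_{t_j}\ \ge\ \sum_jb_je_{t_j}\ \ge\ 1 .
$$

It follows that $D(a)\le n\le n\sum_ja_je_{t_j}$. This says that $d(v(a))\le\sum_ja_j(\varepsilon+ne_{t_j})$, and (7) follows by subadditivity.

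In both cases $a\ge0$ and $a\ne0$. The choice of $s$ therefore increases no weight, keeps all weights nonnegative, and sets at least one to zero. ∎

By Lemma 1, some weight is zero at the end of every step, so line 1 can always be executed. We can now prove the theorem.

*Proof of Theorem 1.* Note that $\theta_t=\gamma S_{t-1}$. Step 1 is regular because $M\ge0$. Let $\tau$ be the last regular step up to time $T$. Then

$$
d(S_\tau)\le d(S_{\tau-1})+d(z_\tau)\le M/\gamma+B_T.
$$

From the end of step $\tau$ onward, we track the potential

$$
\Psi=d(F)+\sum_{j:\,c_j>0}c_j\,(\varepsilon+n\,e_{t_j}).
$$

At the end of step $\tau$ all weights are zero, so $\Psi=d(S_\tau)$.

Each step $t\in\{\tau+1,\dots,T\}$ uses a safeguard whose weight is zero. Lines 2 and 3 add $z_t$ both to the cumulative residual and to $v(c)$. They leave $F$ unchanged and raise $\Psi$ by $\varepsilon+ne_t$. By (7), line 4 does not raise $\Psi$. At the end of step $T$ we therefore have

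$$
d(F)\le\Psi\le d(S_\tau)+\sum_{t=\tau+1}^T(\varepsilon+ne_t).
$$

At most $n-1$ weights are then positive, and each is at most $1$. Since $S_T=F+v(c)$,

$$
d(S_T)\le d(S_\tau)+(n-1)B_T+\sum_{t=\tau+1}^T(\varepsilon+ne_t).\tag{9}
$$

Combining (9) with the bound on $d(S_\tau)$ proves (4). The second statement follows on dividing by $T$. ∎

### A.2 Proof of Proposition 1

*Proof.* At the start of a safeguard step $t$ we have $d(S_{t-1})>M/\gamma$. Hence

$$
d(F)>M/\gamma-(n-1)B\ge n\rho,
$$

and $\kappa_0=\rho/d(F)$ is at most $1/n$. Lines 2 and 3 do not change $F$.

Suppose that line 4 is executed. Every $u\in\mathcal U$ satisfies $\langle u,\kappa_0F\rangle\le\kappa_0\|u\|_1d(F)=\rho\|u\|_1$. By hypothesis, some $j$ then has $\langle u,v_j+\kappa_0F\rangle\le0$. By (6), Case A applies with $\kappa\ge\kappa_0$. By (8), $d(F)$ falls by at least $s\rho$, where $s$ is the total weight removed.

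After $h$ steps of a run, weight $h$ has been inserted and at most $n-1$ remains. The run began with $d(F)\le M/\gamma+B$. The cumulative residual $S$ at this point thus satisfies

$$
d(S)\le M/\gamma+B-\rho\,(h-n+1)+(n-1)B.
$$

The run continues only if $d(S)>M/\gamma$, which requires $h<n-1+nB/\rho$. ∎

### A.3 Proof of Theorem 2

*Proof.* We first claim that for all $u\in\mathcal U$ and $x\in\mathcal X$,

$$
\inf_{C\in\mathcal C}\ \sup_{y\in\mathcal Y}\ \langle u,L(x,y,C)-r\rangle\le0.\tag{10}
$$

If not, there is an $\eta>0$ such that every $C$ has a label $y(C)$ with $\langle u,L(x,y(C),C)-r\rangle\ge\eta$. Against a deterministic method, take the stream $X_t=x$, $Y_t=y(\hat C_t)$. Then $d(S_T)\ge\langle u,S_T\rangle\ge\eta T$, which contradicts (1).

(a) Take a finite $\varepsilon/(2B)$-net of $\mathcal U$ in the $\ell_1$ norm. For each net point $u'$, (10) gives a rule whose residuals $z$ always satisfy $\langle u',z\rangle\le\varepsilon/2$. If $\|u-u'\|_1\le\varepsilon/(2B)$, then $\langle u,z\rangle\le\varepsilon$.

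(b) The infimum in (10) is attained, at a set that does not depend on $x$. This is condition (3) for the constant rules, with $\varepsilon=e_t=0$.

(c) The infimum in (10) is again attained, because $L$ has finitely many values. So each $u\in\mathcal U$ has a rule $\pi_u$ whose residuals always satisfy $\langle u,z\rangle\le0$.

Keep one slot for each of the $N$ possible residuals, and leave the regular steps unchanged. At any other step, proceed as follows.

1. While some probability vector $\lambda$, supported on slots of positive weight, has $d(v(\lambda))=0$, subtract from $c$ the largest multiple of $\lambda$ that keeps it nonnegative. Each subtraction empties a slot and does not increase $d(F)$.
2. When this stops, (6) gives a $u\in\mathcal U$ with $\langle u,v_j\rangle>0$ for every slot of positive weight. If there is no such slot, take any $u$.
3. Output $\pi_u(X_t)$. Its residual satisfies $\langle u,z_t\rangle\le0$, so the slot of $z_t$ has weight zero. Set that weight to $1$, which leaves $F$ unchanged.

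After the last regular step we therefore always have $d(F)\le M/\gamma+B$ and $d(v(c))\le NB$. ∎

### A.4 Proof of Theorem 3

*Proof of the upper bound.* Write $\Gamma=\Gamma_T(A)$ and take $\delta=2\Gamma/T$. Since $\delta T>\Gamma$, the definition of $\Gamma$ forces $N:=N_A(\delta)\le\Gamma$. Choose points $x_1<\dots<x_N$ of $A$ at mutual distance at least $\delta$. By maximality, every $x\in A$ lies within $\delta$ of one of them, say $x_{i(x)}$.

For each initial or final segment $I$ of $\{1,\dots,N\}$, including the empty one, define a safeguard that outputs $\mathcal Y$ if $i(x)\in I$ and $\emptyset$ otherwise. There are $2N$ such segments.

Given $u\in\mathcal U$, take $I=\{i:u^1+u^2x_i\ge0\}$. Since $g$ is negative on $\mathcal Y$ and positive on $\emptyset$, this safeguard has $g\cdot(u^1+u^2x_{i(x)})\le0$. Therefore

$$
\langle u,z\rangle=g\cdot(u^1+u^2x)\le\tfrac12|x-x_{i(x)}|\le\delta/2 .
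$$

Theorem 1 with $n=2N$, $B=1/2$, $\varepsilon=\delta/2$ and $M=0$ gives $\|S_t\|_\infty\le N+\delta T/2\le2\Gamma$ for all $t\le T$. If $A$ is finite, we may instead use all of its points. Then $x_{i(x)}=x$, and the $2|A|$ safeguards bracket the target. ∎

*Proof of the lower bound.* Fix a method and $\delta>0$, and let $N=N_A(\delta)$. It suffices to construct a stream with

$$
\max_{t\le T}\|\mathbb ES_t\|_\infty\ge\min\{N,\delta T\}/36,
$$

because $\mathbb E\|S_t\|_\infty\ge\|\mathbb ES_t\|_\infty$. We build the stream recursively from the law of the method, so it does not depend on the method's random choices. Write $\mathbb ES_t=(p_t,q_t)$.

Once the past stream and $X_t$ are fixed, the law of $\hat C_t$ is fixed. The two possible values of $h_t=\mathbb E\,g(Y_t,\hat C_t)$, one for each label, differ by $1/3$. We choose $Y_t$ so that $|h_t|\ge1/6$. Then

$$
p_t=p_{t-1}+h_t,\qquad q_t=q_{t-1}+X_th_t .
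$$

In particular $|p_1|\ge1/6$, which settles the case $N\le6$.

Now let $N\ge7$, and take points $x_1<\dots<x_N$ of $A$ with gaps at least $\delta$. Define the intervals

$$
J_i=\Big[\frac{i-1-N/2}{12},\ \frac{i-N/2}{12}\Big],\qquad i=1,\dots,N.
$$

Let $\varphi$ be the continuous function with $\varphi(0)=0$ and slope $x_i$ on $J_i$, extended with slope $x_1$ on the left and $x_N$ on the right. It is convex, and $|\varphi(p)|\le|p|$.

As long as $|p_{t-1}|\le(N-2)/24$, the point $p_{t-1}$ lies in some $J_i$ with $2\le i\le N-1$. We then choose $X_t=x_i$. The segment from $p_{t-1}$ to $p_t$ has length at least $1/6$, so a part of length at least $1/12$ lies outside $J_i$. The slope of $\varphi$ is at least $x_i+\delta$ to the right of $J_i$, and at most $x_i-\delta$ to its left. For either sign of $h_t$, this gives

$$
\varphi(p_t)-\varphi(p_{t-1})-x_ih_t\ge\delta/12 .
$$

So $\varphi(p_t)-q_t$ increases by at least $\delta/12$ at each such step.

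If $|p_t|>(N-2)/24$ for some $t\le T$, we are done, since $(N-2)/24\ge N/36$. Otherwise

$$
\delta T/12\le\varphi(p_T)-q_T\le2\|\mathbb ES_T\|_\infty ,
$$

which again gives the claim. ∎

### A.5 Proof of Proposition 2

*Proof.* The bound for Algorithm 1 follows from Theorems 1 and 3, with $n=4$ and $B=1/2$.

For Blackwell's rule, let $\eta=1/(2\sqrt T)$ and write $S_t=(p_t,q_t)$. At the first step take $X_1=0$ and the label that gives $|g|=1/6$. Then $p_1=\pm1/6$ and $q_1=0$. We continue according to the sign of $p_{t-1}$.

- If $p_{t-1}\ge1/6$, take $X_t=0$ and $Y_t=0$. The rule must output $\mathcal Y$, so $z_t=(-1/2,0)$.
- If $p_{t-1}\le-1/6$, take $X_t=\eta$ and $Y_t=1$. Since $\eta q_{t-1}\le\eta^2T/2=1/8$, we have $p_{t-1}+\eta q_{t-1}<0$. The rule must output a set other than $\mathcal Y$, so $z_t=(1/2,\eta/2)$.

Thus $p_t$ alternates between $1/6$ and $-1/3$, or between $-1/6$ and $1/3$, and one of the two cases always applies. The second case occurs at least $(T-2)/2$ times. Hence $q_T\ge\eta(T-2)/4\ge\sqrt T/16$. ∎

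### A.6 Proof of Proposition 3

*Proof.* Let $T=n(V+1)-1$. Return the residual $B$ at every step, whichever safeguard is used. Then $S_T=(n-1)B+nVB$.

Some safeguard $j^*$ is used at most $V$ times. Set $z_t^j=B$ for all $j\neq j^*$ and all $t$. At the steps where $j^*$ is used, set $z_t^{j^*}=B$ and $e_t=B$. At the other steps, set $z_t^{j^*}=-B$ and $e_t=0$.

These residuals agree with everything the method observed, and $\sum_te_t\le VB$. Condition (3) holds with $j=j^*$ for $u\ge0$, and with any other $j$ for $u<0$.

For the last claim, the derivation of (9) applies with $\tau=0$ and $S_0=0$. It gives $|S_T|\le(n-1)B+n\sum_te_t$. ∎
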